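# Soft Robustness and the Exact Approximability of Decision Criteria Under Finite Model Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a general decision criterion can be optimized in polynomial time when the distribution is ambiguous. Decisions range over a polytope, payoffs are bounded, concave and piecewise linear, and scenarios are listed explicitly. The candidate distributions form a finite list in a $\phi$-divergence ball of fixed radius. The criterion is any monotone, uniformly continuous and efficiently evaluable function of the candidates' payoff distributions that depends only on their frequencies and cannot be raised by a vanishing fraction of optimistic candidates. We give a formula for its approximation threshold. Polynomially many soft robust problems reach the threshold up to an arbitrarily small tolerance, and exceeding it is NP-hard. If P ≠ NP, this characterizes soft robustness: for divergences of linear growth, such as the Hellinger divergence, a worst-case criterion has an approximation scheme at every radius exactly when its acceptance sets are soft robust constraints. For relative entropy, risk aversion suffices, whatever the attitude toward ambiguity.

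*Subject classifications:* robust optimization; ambiguity; divergence measures; computational complexity.

## 1. Introduction

Robust optimization owes much of its use to the fact that its models can be solved. For a concave payoff $f(x)$, a standard robust constraint bounds the expected payoff throughout one set of distributions. Ben-Tal et al. (2010) let the guarantee weaken as the set grows. Their *soft robust* constraint, with target $c_0$, is

$$\mathbb E_{\mathbb Q}[f(x)]\ge c_0-\epsilon\qquad\forall\,\mathbb Q\in\mathcal Q(\epsilon),\ \epsilon\ge0.\tag{1}$$

They identify (1) with a constraint on a convex risk measure and show that it is little harder to handle than a standard one.

Many objectives do not have this form. Suppose we are given candidate distributions $\mathbb Q_1,\dots,\mathbb Q_J$. These may be competing factor models, draws from a posterior, or models of independent defaults with different default probabilities. If $\mu_j(x)$ is the distribution of $f(x)$ under $\mathbb Q_j$, the general problem is

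$$\max_{x\in X}\ V\big(\mu_1(x),\dots,\mu_J(x)\big),\tag{2}$$

where $V$ expresses attitudes toward both risk and ambiguity and need not be concave. Two questions arise. Which criteria beyond the soft robust ones are tractable? And when a criterion is intractable, can any efficient method guarantee more than soft robust constraints do?

We answer both for polyhedral problems with explicit scenarios, candidates in a fixed divergence ball, and criteria satisfying the regularity conditions of Definition 2.1. Theorem 2.1 gives the approximation threshold for every such criterion, divergence and radius. The threshold is attained by a menu of soft robust problems that depends on the criterion only through its modulus of continuity.

The answer depends on how much probability a candidate can place on scenarios that the reference distribution rules out. We denote this amount by $\theta$. It is zero for superlinear $\phi$ and positive otherwise. The table lists consequences, assuming P ≠ NP. *Tractable* means solvable in polynomial time to within every fixed additive error.

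| Criterion | Superlinear $\phi$ (relative entropy) | Linear growth (Hellinger) |
|---|---|---|
| Worst case of $U(\mu_j)$ | Tractable iff $U$ is risk averse | Tractable at all radii iff $U$ is soft robust |
| Average of $\psi(\mathbb E_{\mathbb Q_j}f)$ | Tractable | Tractable iff $\psi$ is concave |
| Percentile of the $\mathbb E_{\mathbb Q_j}f$ | Tractable | Optimal additive error is $\theta$ |

Criteria of the form (2) include worst-case preferences (Gilboa and Schmeidler 1989), smooth ambiguity preferences (Klibanoff et al. 2005), and percentile criteria (Delage and Mannor 2010). Cerreia-Vioglio et al. (2011) and Brown et al. (2012) give dual representations of quasiconcave preferences. Dekel (1989) shows that risk aversion is weaker than quasiconcavity, and Mao and Wang (2020) represent risk-averse monetary risk measures as infima of convex ones. These works take convexity or risk aversion as an axiom. Here each arises as a condition for tractability. The distinction between superlinear and linear divergences is the one that Bayraksan and Love (2015) use to classify ambiguity sets.

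In optimization, Nemirovski and Shapiro (2006) identify the best approximation of a chance constraint within a class of convex approximations. Xie and Ahmed (2020) give inapproximability and bicriteria results for chance-constrained problems. Jiang and Xie (2024) study the hardness of best-case objectives, and Jin et al. (2025) study rank-dependent objectives over divergence balls. Cheng et al. (2015) give approximation schemes for broad classes of objectives over a simplex with bounded payoffs. We know of no earlier determination of the thresholds for general criteria under ambiguity.

The form of our theorem, with one method optimal for every member of a class, follows Raghavendra (2008). Barman et al. (2021) obtain tight thresholds for coverage problems from the convex order. Our algorithm combines dominance constraints (Dentcheva and Ruszczyński 2003) with weak regularity (Frieze and Kannan 1999, Trevisan et al. 2009). Our reduction encodes a two-prover game as a continuous problem, as do Bellare and Rogaway (1995), and withholds questions from one prover, an idea of Feige and Kilian (2000).

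In §2 we state the main theorem and give the algorithm. Section 3 proves hardness, already for long-only asset allocation. Section 4 derives the entries of the table.

## 2. The Approximation Threshold

### 2.1. Preliminaries

Fix $\Delta>0$ and a convex, lower semicontinuous $\phi:[0,\infty)\to[0,\infty]$ that is finite on $(0,\infty)$ and has $\phi(1)=0$. Put $\phi_\infty=\lim_{t\to\infty}\phi(t)/t$. With the convention $0\cdot\infty=0$, the divergence is

$$D(q\|p)=\sum_{s:\,p(s)>0}p(s)\,\phi\!\left(\frac{q(s)}{p(s)}\right)+\phi_\infty\sum_{s:\,p(s)=0}q(s).$$

The choice $\phi\equiv0$ leaves the candidates unrestricted.

An *instance* consists of a finite scenario set $\Omega$, a reference distribution $\mathbb P$, candidates $\mathbb Q_1,\dots,\mathbb Q_J$ with $D(\mathbb Q_j\|\mathbb P)\le\Delta$, a nonempty polytope $X$, and a payoff $f:X\times\Omega\to[0,1]$. Candidates may be repeated. The polytope is given by inequalities, each $f(\cdot,\omega)$ is a minimum of listed affine functions, and all data are rational. We write $f(x)$ for the payoff vector in $[0,1]^\Omega$.

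In (1), the family $\mathcal Q(\epsilon)$ is nondecreasing, has a convex graph, and is nonempty at zero. We use the following form of the representation of Föllmer and Schied (2002) and Ben-Tal et al. (2010). *If $\mathcal A\subsetneq\mathbb R^\Omega$ is nonempty, closed, convex and upward closed, then $f(x)\in\mathcal A$ is a soft robust constraint.* Indeed, let $\beta(\mathbb Q)=\inf_{y\in\mathcal A}\mathbb E_{\mathbb Q}[y]$. By separation, $y\in\mathcal A$ exactly when $\mathbb E_{\mathbb Q}[y]\ge\beta(\mathbb Q)$ for every $\mathbb Q$. Take $c_0=\max\beta$ and $\mathcal Q(\epsilon)=\{\beta\ge c_0-\epsilon\}$.

For distributions $\mu,\nu$ on $[0,1]$ with distribution functions $F_\mu,F_\nu$, let

$$d(\mu,\nu)=\int_0^1|F_\mu-F_\nu|,\qquad d_+(\mu,\nu)=\int_0^1(F_\nu-F_\mu)_+ .$$

Both satisfy the triangle inequality, and $d$ metrizes weak convergence. For any coupling of $Y\sim\mu$ and $Z\sim\nu$ we have $d_+(\mu,\nu)\le\mathbb E(Y-Z)_+$. We say that $\mu$ *dominates* $\nu$ (in the second order), written $\mu\succeq\nu$, if $\mathbb E(z-Y)_+\le\mathbb E(z-Z)_+$ for all $z\in[0,1]$. A distribution is *rational* if it has finitely many rational atoms with rational probabilities.

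### 2.2. Criteria

A *profile* is a finite list $\boldsymbol\mu=(\mu_1,\dots,\mu_J)$ of distributions on $[0,1]$.

**Definition 2.1.** A *criterion* is a real function $V$ on profiles with the following properties.

1. $V$ depends only on the relative frequencies of the entries.
2. There is a nondecreasing function $\kappa$ with $\kappa(0)=\kappa(0+)=0$ such that $V(\boldsymbol\mu)\le V(\boldsymbol\nu)+\kappa(\max_jd_+(\mu_j,\nu_j))$ for profiles of equal length.
3. If $\boldsymbol\mu$ has length $J$, the value of the list formed from $T$ copies of $\boldsymbol\mu$ and $J$ point masses at 1 tends to $V(\boldsymbol\mu)$ as $T\to\infty$.
4. On profiles with rational entries, $V$ can be evaluated to any fixed accuracy in polynomial time.

Property 2 combines monotonicity and uniform continuity. Property 3 is used only for hardness.

**Example 2.1.** Let $U$ be a weakly continuous function of a single distribution on $[0,1]$ that is nondecreasing under first-order dominance. The minimum, the average, and any upper quantile of the numbers $U(\mu_j)$ are criteria. Property 2 follows from the uniform continuity of $U$ on a compact space. Property 4 follows by rounding each entry and consulting a finite table.

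We write $V(x)$ for the objective in (2) and OPT for its maximum.

### 2.3. The Main Result

The threshold is described by finite objects that involve neither $X$ nor $f$.

**Definition 2.2.** A *pattern* consists of a finite set $S$, probability vectors $p,q_1,\dots,q_I$ on $S$ with $D(q_i\|p)\le\Delta$, and functions $W_1,\dots,W_L:S\to[0,1]$, all rational. Put $\bar W=L^{-1}\sum_\ell W_\ell$.

- The *lower profile* lists the distributions of $\bar W$ under $q_1,\dots,q_I$.
- The *upper profile* has one entry for each pair $(i,\ell)$. It is the distribution of the following payoff. Draw $s$ from $q_i$. If $p(s)=0$, pay $W_\ell(s)$. If $p(s)>0$, pay $W_{\ell'}(s)$ for an independent uniform index $\ell'$.

The *threshold function* is

$$\sigma(c)=\inf\{V(\text{lower profile}):\ \text{patterns with }V(\text{upper profile})\ge c\}.$$

Passing from the upper to the lower profile removes the variation in $\ell$. On states that $p$ considers possible, each candidate sees this variation as risk. On states that $p$ rules out, it is disagreement among the candidates, that is, ambiguity. The theorem says that such variation is exactly what an efficient algorithm can be forced to lose.

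**Theorem 2.1.** *Fix $\phi$, $\Delta$ and a criterion $V$.*

(a) *For every $\varepsilon>0$, a deterministic polynomial-time algorithm finds $x\in X$ with*
$$V(x)\ge\sigma(\mathrm{OPT}-\varepsilon)-\varepsilon.$$
*It solves polynomially many soft robust feasibility problems and returns the best solution found. The constraints depend only on $\mathbb P$, the candidates, $\phi$, $\Delta$, $\kappa$ and $\varepsilon$.*

(b) *If $\sigma(c)<c'<c$, it is NP-hard to distinguish $\mathrm{OPT}\ge c$ from $\mathrm{OPT}\le c'$. This holds even when $X$ is the unit simplex and $f(x,\omega)=\min\{1,r(\omega)^\top x\}$ with $r\ge0$.*

Because $\sigma$ is nondecreasing, the two bounds match at all but countably many values of $c$. We prove (a) in §2.4 and (b) in §3.

**Corollary 2.1.** *Let $\Gamma$ be the supremum, over all patterns, of the value of the upper profile minus that of the lower profile. Every additive error greater than $\Gamma$ is achievable in polynomial time. If* P ≠ NP, *no error smaller than $\Gamma$ is achievable, and $V$ is tractable if and only if $\Gamma=0$.*

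*Proof.* Patterns with $L=1$ give $\Gamma\ge0$. Since $\sigma(c)\ge c-\Gamma$, part (a) gives the first claim. For the second, apply (b) to a pattern that nearly attains $\Gamma$, and evaluate the decision returned by the supposed algorithm. □

### 2.4. Attaining the Threshold with Soft Robust Problems

We need three lemmas. The first collects standard facts about dominance. We identify a sorted vector with the uniform distribution on its entries.

**Lemma 2.1.**

(a) *Let $Z$ and $Y$ take values in $[0,1]$, and suppose $\mathbb E(z-Z)_+\le\mathbb E(z-Y)_++e$ for all $z\in[0,1]$. Then some $Z'=\max\{Z,a\}$, with $a\in[0,1]$, dominates $Y$ and has $\mathbb E[Z'-Z]\le e$. If $Z$ and $e$ are rational, so is $a$.*

(b) *Let $\mu$ be rational and dominate $\sum_t\lambda_tw_t$, a rational convex combination of sorted rational vectors with entries in $[0,1]$. On some finite uniform space there are rational $Z\sim\mu$ and $W_1,\dots,W_L$ such that $\bar W\le Z$ and a fraction $\lambda_t$ of the $W_\ell$ have distribution $w_t$.*

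(c) *For sorted $w\in[0,1]^k$, $Z$ dominates $w$ if and only if $\mathbb E(w_i-Z)_+\le k^{-1}\sum_{l\le i}(w_i-w_l)$ for every $i$.*

*Proof.* For (a), take the smallest $a\in[0,1]$ with $\mathbb E(a-Z)_+=e$, or $a=1$ if there is none. Then $\mathbb E(z-Z')_+$ is zero for $z\le a$ and equals $\mathbb E(z-Z)_+-e$ for $a<z\le1$.

For (b), repeat entries so that $\mu$ and all $w_t$ are sorted vectors of one length. Dominance is then weak majorization, so $Z\ge M\sum_t\lambda_tw_t$ for a doubly stochastic matrix $M$ (Marshall et al. 2011, Chapters 2 and 5). These conditions on $M$ are rational and linear, so we can take $M$ rational. Birkhoff's theorem writes it as a rational mixture of permutations. List the permuted vectors $w_t$ with the corresponding frequencies.

For (c), the function $z\mapsto\mathbb E(z-Z)_+$ is convex, nondecreasing and 1-Lipschitz. The corresponding function for $w$ is zero below $w_1$, affine between consecutive entries, and of slope one above $w_k$. It therefore suffices to compare the two at the entries. □

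The next lemma is weak regularity in Hilbert space form.

**Lemma 2.2.** *Let $\mathcal T$ be a family of subsets of $\Omega$, let $F$ map $\Omega$ into a Hilbert space with $\|F\|^2\le2$, and let $\gamma>0$. Some partition $\mathcal C$ generated by at most $2/\gamma^2$ members of $\mathcal T$ satisfies*
$$\big\|\mathbb E_{\mathbb P}\big[1_T(F-\mathbb E_{\mathbb P}[F\mid\mathcal C])\big]\big\|\le\gamma\qquad\forall\,T\in\mathcal T.$$

*Proof.* Start with the trivial partition. If $T$ violates the bound, refine $\mathcal C$ by $T$ to obtain $\mathcal C'$. The expression is unchanged when its first $F$ is replaced by $\mathbb E_{\mathbb P}[F\mid\mathcal C']$. By Cauchy–Schwarz and orthogonality, $\mathbb E_{\mathbb P}\|\mathbb E_{\mathbb P}[F\mid\mathcal C]\|^2$ therefore increases by more than $\gamma^2$. This quantity lies in $[0,2]$. □

The third lemma splits a candidate into a part with bounded density and a residual. The residual can be charged as though it lay outside the support of $\mathbb P$.

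**Lemma 2.3.** *For every rational $\eta\in(0,1)$ there is an integer $\Lambda=\Lambda(\phi,\Delta,\eta)\ge2$ with the following property. Given rational $\mathbb P,\mathbb Q$ with $D(\mathbb Q\|\mathbb P)\le\Delta$, one can compute in polynomial time a probability measure $g\mathbb P+R$, within total variation distance $2\eta$ of $\mathbb Q$, such that*
$$0\le g\le\Lambda,\qquad R\ge0,\qquad \mathbb E_{\mathbb P}[\phi(g)]+\phi_\infty R(\Omega)\le\Delta.$$

*Proof.* On the support of $\mathbb P$, let $g_0=\min\{\mathbb Q/\mathbb P,\Lambda\}$, and let $g_0=0$ elsewhere. Put $R_0=\mathbb Q-g_0\mathbb P$ and $m=R_0(\Omega)$. With $\phi'$ the right derivative, convexity gives
$$\mathbb E_{\mathbb P}[\phi(g_0)]+\phi'(\Lambda)\,m\le\Delta,$$
and $\phi'(\Lambda)$ increases to $\phi_\infty$.

If $\phi_\infty<\infty$, take $g=(1-\eta)g_0+\eta$ and $R=(1-\eta)R_0$. The quantity to be bounded is at most $(1-\eta)(\Delta+\phi_\infty-\phi'(\Lambda))$, which is at most $\Delta$ for large $\Lambda$.

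If $\phi_\infty=\infty$, then $m\le\Delta/\phi'(\Lambda)$. Choose $\Lambda$ so large that this forces $m\le\eta$ and $\phi(1+m/\eta)\le\Delta$. Take $R=0$ and
$$g=(1-\eta)g_0+\eta\big(1+(1-\eta)m/\eta\big).$$
Convexity gives $\mathbb E_{\mathbb P}[\phi(g)]\le\Delta$.

In both cases $g\le\Lambda$, and at most $2\eta$ of the mass has moved. □

*Proof of Theorem 2.1(a).* Choose a rational $\eta\in(0,1)$ with $\kappa(8\eta)\le\varepsilon/2$. Apply Lemma 2.3 to each candidate, obtaining $g_j$ and $R_j$, and put $m_j=R_j(\Omega)$. Set
$$r=\lceil2\Lambda^2/\eta^2\rceil,\qquad\gamma=\frac{\eta}{2^r\Lambda},\qquad k=\lceil1/\gamma\rceil .$$
Let $\mathcal T$ consist of the level sets $\{g_j>a\}$. A *cell* is an intersection of at most $r$ members of $\mathcal T$ or their complements. There are polynomially many cells.

For $y\in[0,1]^\Omega$, define $F_y(\omega)=1_{[y(\omega),1]}\in L^2[0,1]$. Then $\mathbb E_{\mathbb Q}[F_y]$ is the distribution function of $y$ under $\mathbb Q$, and $(z-y(\omega))_+=\int_0^zF_y(\omega)$. Norms below are $L^2$ norms, which bound the $L^1$ distance $d$.

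We fix three finite sets whose sizes do not depend on the instance.

- $\mathcal N$ is a $\gamma$-net in $L^2$ for the distribution functions, made of rational distributions.
- $\mathcal B$ is the set of sorted vectors in $\{0,1/k,\dots,1\}^k$. Rounding its quantile function down shows that every distribution dominates some $w\in\mathcal B$ at distance at most $2/k\le\eta$.
- The *type* of a pair $(F,m)$, where $F:[0,1]\to[0,1]$ is nondecreasing, records $m,F(0),F(1/k),\dots,F(1)$, each rounded down to a multiple of $1/k$. Within a type, both $m$ and $F$ (in $L^1$) vary by at most $\eta$.

*Step 1: The soft robust problems.* A *guess* has two components. The first is a function $G:\Omega\to\mathcal N$ that is constant on the parts of a partition generated by at most $2/\gamma^2$ cells. It assigns to candidate $j$ the type of $(\mathbb E_{\mathbb P}[g_jG],m_j)$. The second is an integer $n_{\tau w}\in\{0,\dots,J\}$ for each type $\tau$ and each $w\in\mathcal B$. There are polynomially many guesses.

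For each guess we seek $x\in X$ and $\lambda\ge0$ such that $y=f(x)$ satisfies

$$\mathbb E_{\mathbb P}[1_C(z-y)_+]\le\int_0^z\mathbb E_{\mathbb P}[1_CG]+2\gamma\quad\text{for all cells }C\text{ and }z\in\{0,\tfrac1k,\dots,1\},\tag{3}$$

$$\sum_w\lambda_{jw}=1\ \ \forall j,\qquad\sum_{j\text{ of type }\tau}\lambda_{jw}=n_{\tau w}\ \ \forall\tau,w,\tag{4}$$

$$y\text{ under }R_j/m_j\text{ dominates }\sum_w\lambda_{jw}w\quad\text{whenever }m_j>0.\tag{5}$$

By Lemma 2.1(c), this is a linear program of polynomial size. Its projection onto $y\in\mathbb R^\Omega$ is an upward closed polyhedron other than the whole space. When nonempty, it is therefore a single soft robust constraint. The algorithm takes a rational solution of each feasible program and selects one whose value is within $\varepsilon/2$ of the best.

*Step 2: A feasible guess.* Take a rational $x^*\in X$ with $V(x^*)\ge\mathrm{OPT}-\varepsilon/2$, and put $y^*=f(x^*)$. Apply Lemma 2.2 to $F_{y^*}$ and the family of cells, and round the conditional expectation to $\mathcal N$. This gives a function $G$ with

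$$\big\|\mathbb E_{\mathbb P}[1_C(F_{y^*}-G)]\big\|\le2\gamma\quad\text{for every cell }C.\tag{6}$$

Since $g_j=\int_0^\Lambda1_{\{g_j>a\}}\,da$, it follows that

$$\big\|\mathbb E_{\mathbb P}[g_j(F_{y^*}-G)]\big\|\le2\Lambda\gamma\le\eta.\tag{7}$$

Round the distribution of $y^*$ under $R_j/m_j$ down to $w_j\in\mathcal B$, choosing $w_j$ arbitrarily if $m_j=0$. Let $n_{\tau w}$ count the candidates of type $\tau$ with $w_j=w$. For this guess, $y^*$ satisfies (3)–(5) with $\lambda_{jw}=1_{\{w=w_j\}}$.

Define $H_{jw}=\mathbb E_{\mathbb P}[g_jG]+m_jF_w$. The errors from Lemma 2.3, from (7), and from the rounding add up to

$$\int_0^1\big|\mathbb E_{\mathbb Q_j}[F_{y^*}]-H_{jw_j}\big|\le4\eta.\tag{8}$$

*Step 3: Building a pattern.* Let $(x,\lambda)$ be the solution returned for this guess, and put $y=f(x)$. Apply Lemma 2.2 again, now to the pair $(F_y,F_{y^*})$, the family $\mathcal T$, and the accuracy $\eta/\Lambda$. We obtain a partition $\mathcal C$ into at most $2^r$ cells, from which we discard the $\mathbb P$-null ones. Put $\bar g_j=\mathbb E_{\mathbb P}[g_j\mid\mathcal C]$. For $F=F_y$ and for $F=F_{y^*}$,

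$$\big\|\mathbb E_{\mathbb P}[(g_j-\bar g_j)F]\big\|=\big\|\mathbb E_{\mathbb P}\big[g_j(F-\mathbb E_{\mathbb P}[F\mid\mathcal C])\big]\big\|\le\eta.\tag{9}$$

The partition depends on the solution, which is why (3) was imposed on all cells. From (3), (6) and the Lipschitz property in $z$, every $C\in\mathcal C$ and $z\in[0,1]$ satisfy
$$\mathbb E_{\mathbb P}[(z-y)_+\mid C]\le\mathbb E_{\mathbb P}[(z-y^*)_+\mid C]+e_C,\qquad e_C=\frac{4\gamma}{\mathbb P(C)}+\gamma .$$
Lemma 2.1(a) and (b) give a finite uniform space $S_C$ and functions $W_\ell$ on it, each distributed as $y^*$ given $C$, such that
$$d_+(\bar W\text{ on }S_C,\ y\text{ given }C)\le e_C .$$

For $m_j>0$, constraint (5) and Lemma 2.1(b) give a finite uniform space $S_j$ and functions $W_\ell$ on it. A fraction $\lambda_{jw}$ of them have distribution $w$, and
$$d_+(\bar W\text{ on }S_j,\ y\text{ under }R_j/m_j)=0.$$

By repeating functions, we use a common $L$ on all these spaces, with every $L\lambda_{jw}$ an integer. Let $w(j,\ell)$ be the distribution of $W_\ell$ on $S_j$. If $m_j=0$, assign these labels arbitrarily in the proportions $\lambda_{jw}$.

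Let $S$ be the disjoint union of the spaces. The vector $p$ spreads mass $\mathbb P(C)$ uniformly over $S_C$ and vanishes on every $S_j$. The vector $q_j$ spreads mass $\bar g_j(C)\mathbb P(C)$ over $S_C$ and mass $m_j$ over $S_j$. Jensen's inequality and Lemma 2.3 give $D(q_j\|p)\le\Delta$, so this is a pattern.

*Step 4: Comparing profiles.* By (9) and Lemma 2.3, entry $j$ of the lower profile has $d_+$ to $\mu_j(x)$ at most
$$\Lambda\sum_C\mathbb P(C)e_C+\eta+2\eta\le8\eta .$$
Hence $V(x)\ge V(\text{lower profile})-\varepsilon/2$.

Entry $(j,\ell)$ of the upper profile has distribution function $\mathbb E_{\mathbb P}[\bar g_jF_{y^*}]+m_jF_{w(j,\ell)}$. By (7) and (9), this is within $2\eta$ of $H_{jw(j,\ell)}$.

By (4), exactly $Ln_{\tau w}$ pairs $(j,\ell)$ have $j$ of type $\tau$ and $w(j,\ell)=w$. Match them with $L$ copies of each candidate $j'$ of type $\tau$ with $w_{j'}=w$. Since $j$ and $j'$ have the same type, $H_{jw}$ and $H_{j'w}$ are within $2\eta$ in $L^1$. Together with (8), this puts each upper entry within $8\eta$ of the matched $\mu_{j'}(x^*)$. Thus
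$$V(\text{upper profile})\ge V(x^*)-\varepsilon/2\ge\mathrm{OPT}-\varepsilon.$$
By the definition of $\sigma$, we have $V(x)\ge\sigma(\mathrm{OPT}-\varepsilon)-\varepsilon/2$. The final selection loses at most another $\varepsilon/2$. □

## 3. Hardness for Asset Allocation

We now construct markets in which the upper profile of a given pattern is attained if a formula is satisfiable, while no portfolio does much better than the lower profile otherwise. We use two published results.

- *The PCP theorem* (Arora et al. 1998). For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable 3CNF formulas, with three distinct variables per clause, from those in which every assignment falsifies at least a fraction $\gamma_0$ of the clauses. We call the latter *far from satisfiable*.
- *Parallel repetition* (Raz 1998). If a two-prover game has value below one, the value of its parallel repetition decays exponentially, at a rate bounded in terms of the original gap and the answer set sizes.

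**Lemma 3.1.** *Let $1/\delta\ge2$ be an integer. There are finite sets $A,B$ and a polynomial-time map from formulas to a distribution on pairs $(u,v)$, with $u$ uniform, and maps $\pi_{uv}:A\to B$. The probabilities have a polynomially bounded common denominator, and the following hold.*

(a) *If the formula is satisfiable, some functions $a(u),b(v)$ always satisfy $\pi_{uv}(a(u))=b(v)$.*

(b) *If it is far from satisfiable, any such functions satisfy this with probability at most $\delta$.*

(c) *Every real function $g$ satisfies $\operatorname{Var}(\mathbb E[g(u)\mid v])\le\delta\operatorname{Var}g(u)$.*

*Proof.* In one round, the first prover receives a uniform clause and names one of its seven satisfying assignments. With probability $\delta$, the second prover receives a uniform variable of that clause and must name the same value for it. Otherwise the second prover receives a blank and must answer 0.

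A satisfiable formula gives value one. For a formula that is far from satisfiable, the second prover's answers define an assignment, and the first prover disagrees with it on every clause that it falsifies. The value is then at most $1-\delta\gamma_0/3$. A constant number of parallel rounds gives (a) and (b).

For (c), let $E$ be the set of nonblank rounds, and let $g=\sum_Hg_H$ be the orthogonal Hoeffding decomposition over sets $H$ of rounds. Given $(E,u_E)$, the question $v$ is independent of $u$. Hence
$$\operatorname{Var}(\mathbb E[g\mid v])\le\operatorname{Var}(\mathbb E[g\mid E,u_E])=\sum_{H\ne\emptyset}\delta^{|H|}\,\mathbb E[g_H^2]\le\delta\operatorname{Var}g.\qquad\square$$

There will be one asset for each pair $(u,a)$. An investor could try to create variation in the payoff by concentrating wealth on a few questions $u$. We prevent this by sampling questions at many different rates.

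Fix an integer $K\ge2$. Put $n_k=K^{4k}$ for $k=1,\dots,K$, and apply Lemma 3.1 with $\delta=1/(4K^2n_K^2)$. Let $N$ be the number of questions $u$. Given $v$, let $\xi=(u_{kt})_{k\le K,\,t\le n_k}$ consist of independent draws of $u$ conditional on $v$. For $w\in[0,1]^B$, define the gross returns

$$r_{ua}(v,\xi,w)=\frac NK\sum_{k=1}^K\frac1{n_k}\sum_{t=1}^{n_k}1_{\{u_{kt}=u\}}\,w(\pi_{uv}(a)).\tag{10}$$

A *portfolio* is a point $x$ of the unit simplex.

**Lemma 3.2.**

(a) *If the formula is satisfiable, there are a portfolio $x$ and a function $b(v)$ such that $r^\top x=w(b(v))$ always.*

(b) *Suppose it is far from satisfiable. Let the entries of $w$ be i.i.d. with mean $\bar w$ and independent of $(v,\xi)$. Then every portfolio satisfies $\mathbb E(\min\{1,r^\top x\}-\bar w)_+\le3/K$.*

*Proof.* For (a), invest $1/N$ in each asset $(u,a(u))$.

For (b), let $M(u)=N\sum_ax_{ua}$, so that $\mathbb E[M(u)]=1$. Draw $(k,t)$ contributes between 0 and $M(u_{kt})/(Kn_k)$ to $r^\top x$. Call it *light* if $M(u_{kt})\le n_k/K^2$, *heavy* if $M(u_{kt})>n_kK^2$, and *medium* otherwise.

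By Markov's inequality, some draw is heavy with probability at most $\sum_kn_k/(n_kK^2)=1/K$. The intervals $(n_k/K^2,n_kK^2]$ are disjoint, so the medium draws contribute at most $\mathbb E[M(u)]/K=1/K$ in expectation.

Let $Y$ be the contribution of the light draws. The draws are independent given $(v,w)$, so
$$\mathbb E\operatorname{Var}(Y\mid v,w)\le\sum_k\frac{\mathbb E\big[M(u)^2\,1_{\{M(u)\le n_k/K^2\}}\big]}{K^2n_k}\le\frac1{K^3}.$$
Let $\chi(u)$ be the fraction of indices $k$ for which $M(u)\le n_k/K^2$, and put $g=\chi M$. Then $0\le g\le n_K$ and $\bar g:=\mathbb E[g(u)]\le1$. We have $\mathbb E[Y\mid v,w]=\sum_bz_v(b)w(b)$, where
$$z_v(b)=\mathbb E\Big[\chi(u)N\sum_{a:\,\pi_{uv}(a)=b}x_{ua}\,\Big|\,v\Big],\qquad\sum_bz_v(b)=\mathbb E[g(u)\mid v]\le n_K .$$

Let the second prover answer a maximizer $b(v)$ of $z_v$. Let the first answer $a$ with probability proportional to $x_{ua}$, and arbitrarily if $M(u)=0$. Lemma 3.1(b) gives $\mathbb E[z_v(b(v))]\le n_K\delta$. Hence $\mathbb E\sum_bz_v(b)^2\le n_K^2\delta$. Using the independence of the entries of $w$ and Lemma 3.1(c),
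$$\mathbb E(Y-\bar g\bar w)^2\le\frac1{K^3}+\mathbb E\sum_bz_v(b)^2+\operatorname{Var}(\mathbb E[g\mid v])\le\frac1{K^3}+2n_K^2\delta\le\frac1{K^2}.$$
Since $\bar g\le1$, this yields $\mathbb E(Y-\bar w)_+\le1/K$. Adding the three bounds proves (b). □

*Proof of Theorem 2.1(b).* Choose a pattern whose upper profile has value at least $c$ and whose lower profile has value below $c'$. Put $K=3T^2$ for an integer $T\ge2$ to be chosen.

Scenarios are tuples $(s,v,h,\xi)$ with $s\in S$ and $h:B\to\{1,\dots,L\}$. Returns are given by (10) with $w(b)=W_{h(b)}(s)$. A *fresh* pair $(v,h)$ has $v$ drawn from its marginal and $h$ independent and uniform. In every distribution below, $\xi$ is drawn given $v$ as above.

Under $\mathbb P$, we draw $s$ from $p$ and take a fresh pair. Candidate $(i,v_0,h_0)$ draws $s$ from $q_i$. It takes $(v,h)=(v_0,h_0)$ if $p(s)=0$, and a fresh pair otherwise. We list it with multiplicity proportional to the probability of $(v_0,h_0)$.

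On the support of $\mathbb P$, the likelihood ratio of this candidate is $q_i(s)/p(s)$. Its divergence is therefore $D(q_i\|p)\le\Delta$. The instance has polynomial size, because the pattern, $K$, $A$ and $B$ are fixed.

If the formula is satisfiable, Lemma 3.2(a) gives a portfolio that pays $W_{h(b(v))}(s)$. For a fresh pair, $h(b(v))$ is uniform. Candidate $(i,v_0,h_0)$ thus sees entry $(i,h_0(b(v_0)))$ of the upper profile, and all entries occur equally often. Hence $\mathrm{OPT}\ge c$.

Suppose the formula is far from satisfiable, and fix a portfolio $x$. Apply Lemma 3.2(b) for each $s$, with $\bar w=\bar W(s)$. Among the candidates with first index $i$, the average $d_+$ from the payoff distribution to entry $i$ of the lower profile is then at most $3/K=1/T^2$. By Markov's inequality, it exceeds $1/T$ for at most a fraction $1/T$ of them.

Every distribution has $d_+=0$ to the point mass at 1. Properties 1 and 2 therefore give
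$$V(x)\le V(\boldsymbol\nu_T)+\kappa(1/T),$$
where $\boldsymbol\nu_T$ consists of $T-1$ copies of the lower profile and $I$ point masses at 1. By Property 3, the right side is at most $c'$ for a large enough constant $T$. □

**Remark 3.1.** Null scenarios are not essential. Mixing a small fixed weight $\eta$ of the uniform distribution into $\mathbb P$ and every candidate gives them full support. It increases no divergence, by joint convexity, and changes values by at most $\kappa(\eta)$.

**Remark 3.2.** The assets in (10) have rare, large returns. With uniformly bounded returns on a simplex, Lipschitz objectives admit a quasi-polynomial approximation scheme (Cheng et al. 2015).

## 4. Applications

We now compute the gap $\Gamma$ for the main families of criteria. Let
$$\theta=\max\{m\in[0,1]:\ \phi(1-m)+m\phi_\infty\le\Delta\}.$$
By Jensen's inequality, each $q_i$ in a pattern puts mass at most $\theta$ on the states with $p(s)=0$. Conversely, a distribution that puts mass $m\le\theta$ there and equals $(1-m)p$ elsewhere lies in the ball.

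If $\phi_\infty=\infty$, then $\theta=0$. Otherwise $\theta>0$, and $\theta\to1$ as $\Delta\to\infty$. For the Hellinger function $\phi(t)=2(\sqrt t-1)^2$, we obtain $\theta=1-(1-\Delta/4)_+^2$. For $\phi(t)=t-1-\log t$, we obtain $\theta=1-e^{-\Delta}$.

### 4.1. Worst-Case Criteria

Let $V=\min_jU(\mu_j)$, with $U$ as in Example 2.1. We call $U$ *risk averse* if it is nondecreasing under $\succeq$. We call it *soft robust* if, on every finite probability space, each acceptance set $\{y\in[0,1]^\Omega:U(y)\ge c\}$ is cut out by a single constraint of the form (1). By §2.1 and monotonicity, this is equivalent to quasiconcavity in the payoff vector.

A *$\theta$-group* is a family $W_1,\dots,W_L$ of rational $[0,1]$-valued functions on a finite rational probability space. We require that their restrictions to the complement of some event of probability at most $\theta$ have the same distribution.

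**Theorem 4.1.** *For a worst-case criterion,*
$$\Gamma=\sup_{\theta\text{-groups}}\Big[\min_\ell U(W_\ell)-U(\bar W)\Big].$$
*If* P ≠ NP, *the following hold.*

(a) *For $\phi_\infty=\infty$ and any $\Delta>0$, the criterion is tractable if and only if $U$ is risk averse.*

(b) *For $\phi_\infty<\infty$, it is tractable for every $\Delta>0$ if and only if $U$ is soft robust.*

*Proof.* Given a pattern, choose the index $i$ of the worst entry of its lower profile. Equip $S\times\mathbb Z_L$ with the product of $q_i$ and the uniform distribution. Define $W'_\ell(s,t)=W_\ell(s)$ if $p(s)=0$, and $W'_\ell(s,t)=W_{\ell+t}(s)$ otherwise, with indices modulo $L$. This is a $\theta$-group with average $\bar W$, and $W'_\ell$ is distributed as entry $(i,\ell)$ of the upper profile. Thus $\Gamma$ is at most the stated supremum.

Conversely, a $\theta$-group on $(S,q)$ with exceptional event $E$ gives a pattern with $I=1$, $q_1=q$ and $p=q(\cdot\mid E^c)$. If $q(E)=1$, put $p$ on a new state. The upper entries are the distributions of the $W_\ell$. This proves the formula.

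In case (a), $\theta=0$ and the members of a group are equally distributed. Jensen's inequality gives $\bar W\succeq W_1$, so risk aversion implies $\Gamma=0$. Suppose instead that $\mu\succeq\nu$ and $U(\mu)<U(\nu)$. Round $\mu$ up and $\nu$ down to rational distributions, preserving both relations. Lemma 2.1(b) then gives a group with a positive gap.

In case (b), quasiconcavity gives $\Gamma=0$ at every radius. If quasiconcavity fails, continuity gives rational $W_1,\dots,W_L$ with $U(\bar W)<\min_\ell U(W_\ell)$. Add a state of sufficiently small rational probability on which all of them vanish. The inequality persists, and the family is a $\theta$-group for all large $\Delta$. Corollary 2.1 completes the proof. □

**Example 4.1.** The function $U(Y)=\max\{\mathbb E[Y],\ \tfrac14+\mathbb E[\min\{Y,\tfrac12\}]\}$ is risk averse, so it is tractable in every fixed relative entropy ball. It is intractable in every Hellinger ball of positive radius, unless P = NP.

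To see this, take an event $E$ of rational probability $0<m\le\theta$, and let $W_1=W_2=3/4$ outside $E$. On $E$, let $W_2=5/12$, and let $W_1$ be 1 with conditional probability $2/3$ and 0 otherwise. Then
$$U(W_1)=U(W_2)=\tfrac34(1-m)+\tfrac23m,\qquad U(\bar W)=\tfrac34(1-m)+\tfrac{47}{72}m.$$

The radius in Theorem 4.1(a) must be held fixed, since any $J$ candidates lie within relative entropy $\log J$ of their average. It also matters in (b) that a finite list is not a convex set, as the next result shows.

**Proposition 4.1.** *Replace the list by a nonempty rational polytope $\mathcal Q$ of distributions, given by inequalities, with no divergence bound. If $U$ is risk averse, its worst case over $\mathcal Q$ can be maximized to any fixed additive accuracy in polynomial time.*

*Proof.* Let $\mathcal H$ be the convex hull of the functions $(z-\cdot)_+$ for $z\in\{0,1/k,\dots,1\}$. Fix a finite rational $1/k$-net of $\mathcal H$ in the uniform norm, and let $y^*$ be an optimal payoff vector. For each $h$ in the net, guess $a_h$, the value $\max_{\mathbb Q\in\mathcal Q}\mathbb E_{\mathbb Q}[h(y^*)]$ rounded up to a multiple of $1/k$. The number of guesses depends only on $k$.

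By duality, the constraints $\max_{\mathbb Q\in\mathcal Q}\mathbb E_{\mathbb Q}[h(f(x))]\le a_h$ form a linear program. For the correct guess it is feasible, and any solution $y=f(x)$ satisfies
$$\max_{\mathbb Q\in\mathcal Q}\mathbb E_{\mathbb Q}[h(y)]\le\max_{\mathbb Q\in\mathcal Q}\mathbb E_{\mathbb Q}[h(y^*)]+3/k\qquad\forall\,h\in\mathcal H.$$
For each $\mathbb Q\in\mathcal Q$, the minimax theorem gives a single $\mathbb Q'\in\mathcal Q$ with $\mathbb E_{\mathbb Q}[h(y)]\le\mathbb E_{\mathbb Q'}[h(y^*)]+3/k$ for all $h\in\mathcal H$. Lemma 2.1(a), with $e=4/k$, and risk aversion show that $x$ is within $\kappa(4/k)$ of optimal.

To select among the guesses, round each $y$ to a grid. Its distribution is then a linear image of $\mathbb Q$ in fixed dimension, so a constant number of linear programs approximates its worst-case value. □

### 4.2. Other Attitudes Toward Ambiguity

We next consider criteria that do not concentrate on the worst candidate. Write $\bar\mu$ for the mean of $\mu$.

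**Theorem 4.2.**

(a) *If $\phi_\infty=\infty$, every criterion that is nondecreasing under $\succeq$ in each entry is tractable. Property 3 is not needed for this.*

(b) *If $V=J^{-1}\sum_j\psi(\bar\mu_j)$, with $\psi$ continuous and nondecreasing, then*
$$\Gamma=\max\big\{\lambda\psi(a)+(1-\lambda)\psi(b)-\psi(\lambda a+(1-\lambda)b):\ a,b,\lambda\in[0,1],\ |a-b|\le\theta\big\}.$$

(c) *If $0<\beta<1$ and $V$ is the $(\lfloor\beta J\rfloor+1)$st smallest of the $\bar\mu_j$, then $\Gamma=\theta$.*

*Proof.* In (a), no $q_i$ charges a state with $p(s)=0$. By Jensen's inequality, entry $i$ of the lower profile dominates every entry $(i,\ell)$ of the upper profile. Thus $\Gamma=0$, and Theorem 2.1(a) applies.

In any pattern, the means of the upper entries $(i,1),\dots,(i,L)$ lie in an interval of length $\theta$ and average to the mean of lower entry $i$. This gives the upper bound in (c). It also gives the upper bound in (b), since the concave envelope of $\psi$ on an interval is attained by mixtures of two points.

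For the lower bound in (b), we may assume $\theta>0$. By continuity it suffices to treat rational $a<b$ and $\lambda$, with $m=b-a\le\theta$ and $m<1$. Use one candidate and two states. The first state carries all of $p$, has candidate probability $1-m$, and always pays $a/(1-m)$. The second pays 0 for a fraction $\lambda$ of the indices $\ell$, and 1 for the others. The upper means are $a$ and $b$ in the required proportions.

For the lower bound in (c), take rational $m\le\theta$, $\beta'\in(\beta,1)$ and $\lambda\le\beta/\beta'$. Let $p$ be concentrated on a state that always pays 0, and add states $s_1$ and $s_2$. A fraction $\beta'$ of the candidates move mass $m$ to $s_1$, and the others move it to $s_2$. State $s_2$ always pays 1. State $s_1$ pays 0 for a fraction $\lambda$ of the indices $\ell$, and 1 otherwise.

At most a fraction $\beta$ of the upper entries have mean 0 and the rest have mean $m$, so the upper value is $m$. The lower value is $m(1-\lambda)$. Let $m\to\theta$, $\beta'\to\beta$ and $\lambda\to1$. □

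Part (a) covers ambiguity-seeking behavior and weighted combinations of the best and worst candidates. By (b), once $\theta>0$ a smooth ambiguity criterion is tractable only if $\psi$ is concave, unless P = NP. For $\psi(t)=t^2$, the optimal error is $\theta^2/4$.

These results classify what is possible in polynomial time. The exponent in Theorem 2.1(a) grows very quickly as $\varepsilon$ decreases, and the algorithm is not intended for direct use. Finding the smallest menu of soft robust problems that attains the threshold remains open. So does the threshold when scenarios are given implicitly, as in the risky bond example of Ben-Tal et al. (2010).
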